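# Identifying Causal Graphs with Feedback from Equal Error Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equal error variances make an acyclic linear causal model identifiable from its covariance matrix. We ask which models with feedback have the same property, and answer the question for all directed graphs, including those with two-way edges. Every graph falls into one of two cases. Either its generic parameters cannot be recovered even when the graph is known, or they give the unique sparsest explanation of the covariance among all directed graphs. The second case holds exactly when the least-squares coefficients of the graph and two of its residual variances can vary independently. This condition can be tested in randomized polynomial time. We then count the graphs that satisfy it. An identifiable graph on $p$ nodes has at most $\binom{p+1}{2}-2$ edges, and for a uniformly random graph this bound is sufficient up to $o(p)$ edges. Consequently, the fraction of all directed graphs that are identifiable tends to $\Phi(2)\approx0.977$, where $\Phi$ is the standard normal distribution function.

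## 1 Introduction

Which feedback systems can be recovered from a covariance matrix alone? Without feedback, one assumption is enough. If the errors of a linear structural equation model have a common variance, the covariance determines the acyclic graph and its weights (Peters and Bühlmann, 2014). The reason is that the graph can be peeled. A source has the smallest variance, and conditioning on it leaves a smaller model of the same kind (Chen et al., 2019).

A graph with cycles need not have a source. Drton et al. (2023) therefore approached the cyclic problem algebraically. They distinguished several families of *simple* graphs, meaning graphs in which no two nodes point to each other, and left the general problem open. Two-way edges are the most direct form of feedback, and they add a difficulty. To first order, the weights of $i\to j$ and $j\to i$ affect the covariance only through their sum, so even a known graph may have unrecoverable weights. Such edges are also the typical case: only a fraction $(3/4)^{\binom p2}$ of directed graphs are simple.

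We give a necessary and sufficient condition that covers every directed graph. Its main consequence is that **whenever the weights are generically identifiable with the graph known, the graph is identifiable too**, as the unique sparsest one that fits. We then show that this is the usual situation. As $p$ grows, about $97.7\%$ of all directed graphs are identifiable, and almost all the others fail because they have too many edges.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the characterization, Section 5 derives graphical conditions from it, and Section 6 counts the identifiable graphs. The appendices contain the proofs.

## 2 Related Work

**Identifiability of linear causal models.** For acyclic models with equal variances, the true graph minimizes the population least-squares score (Loh and Bühlmann, 2014). The closest work on cyclic models is Drton et al. (2023). Using Jacobian matroids, they distinguish non-complete simple graphs that have different out-degree sequences or no transitive triangles, and they conjecture a stronger criterion. They note that the out-degree argument extends to some non-simple graphs. Their conditions are sufficient ones for separating pairs of graphs.

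Cyclic models with unrestricted variances are studied by Améndola et al. (2020) and Ghassami et al. (2020). The half-trek criterion concerns parameters on a known graph (Foygel et al., 2012). Sparsity is used to select an equivalence class by Ng et al. (2020) and, with hidden confounding, by Asiaee et al. (2026).

**Global rigidity.** For a fixed graph, we adapt two arguments from rigidity theory. Connelly (2005) proved uniqueness using stress matrices, and Gortler et al. (2010) proved the converse using a mod-two degree. Gortler et al. (2019) showed that a generically globally rigid graph is determined by its unlabeled edge lengths. Theorem 4.1 is analogous to their result. Our way of recovering the graph is different: it rescales the variables in the least-squares score.

## 3 The Equal-Variance Model

A graph $G$ is a loopless directed graph on $[p]$, with $p\ge2$. It has $m$ edges, and $P_j$ is the parent set of node $j$. A pair of nodes is *non-adjacent*, *one-way* or *two-way* according to whether it carries zero, one or two edges.

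A *parameter on $G$* is a pair $(W,\nu)$, where $\nu>0$, the real matrix $W$ is supported on the edges, and $I-W$ is invertible. It defines the model
$$X=W^\top X+\epsilon,\qquad \mathbb E\epsilon=0,\qquad \operatorname{Cov}(\epsilon)=\nu I .$$
The inverse covariance of $X$ is
$$K=AA^\top,\qquad A=\nu^{-1/2}(I-W).$$
A statement holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial in the free entries of $A$. Such a set has measure zero.

**Definition 3.1.** $G$ is *identifiable* if, for a generic parameter on $G$, no other parameter on any graph with at most $m$ edges has the same covariance.

Both qualifications are needed. A directed cycle with equal weights has the same covariance as its reversal, so we need genericity. If $\Pi$ is the cyclic shift on seven nodes and $W=\Pi+\Pi^2+\Pi^4$, then $(I-W)(I-W)^\top=4I$. Even the empty graph therefore has denser competitors.

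**Regressing each node on its parents.** Call a symmetric matrix $N$ *admissible* if every principal block $N_{P_j}$ is invertible. Let $r_j$ be the unique vector supported on $P_j\cup\{j\}$ such that
$$(r_j)_j=1,\qquad (Nr_j)_i=0\quad(i\in P_j).$$
With formal variables $x=(x_1,\dots,x_p)$, put
$$R=[r_1,\dots,r_p],\qquad \ell_j=r_j^\top x,\qquad \sigma_j=r_j^\top Nr_j=\frac{\det N_{P_j\cup\{j\}}}{\det N_{P_j}},\qquad f=\sum_j\sigma_j .$$
When $N$ is a covariance matrix, $\ell_j$ is the residual from regressing node $j$ on its parents, $\sigma_j$ is its variance, and $f$ is the least-squares score of $G$. Here $N$ is an auxiliary matrix, not the covariance of $X$.

We call the $m$ quadratic forms $x_i\ell_j$, for $i\in P_j$, the *edge forms*.

## 4 When the Covariance Determines the Graph

> **Theorem 4.1 (Characterization of identifiable graphs).** For every directed graph $G$, the following are equivalent.
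>
> (a) There is a set of parameters of positive measure, each of which is the only parameter on $G$ with its covariance.
>
> (b) $G$ is identifiable.
>
> (c) For some admissible $N$, the $m$ edge forms and two of the squares $\ell_1^2,\dots,\ell_p^2$ are linearly independent.
>
> If these fail, a generic parameter shares its covariance with a second parameter on $G$.

The edge forms span the differentials of the regression coefficients, and $\ell_j^2$ represents the differential of $\sigma_j$. Thus (c) says that the coefficients and two residual variances can vary independently with $N$.

**Why the graph is determined.** The gradient of $f$ is $RR^\top$. Under (c), a generic matrix normal to the model lies on the hypersurface $f=0$. A competitor with at most $m$ edges that fits generic covariances of $G$ must have the same normals. Rescaling variable $j$ multiplies $\sigma_j$ alone, so this hypersurface determines the ratios $\sigma_j/\sigma_k$. These ratios determine the parent sets. Appendix A gives the proof.

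**Corollary 4.2 (Testing identifiability).** Identifiability can be decided in randomized polynomial time with no false positives. Every identifiable graph satisfies
$$m\le\binom{p+1}{2}-2. \tag{1}$$

The theorem also shows that penalized likelihood needs no acyclicity constraint. Given the sample covariance $\widehat\Sigma$ of $n$ independent observations, let
$$\mathcal D(K)=\operatorname{tr}(K\widehat\Sigma)-\log\det(K\widehat\Sigma)-p.$$
Score a graph with $m'$ edges by $n\inf\mathcal D(K)+m'\log n$, where the infimum is over its parameters.

**Corollary 4.3 (Consistent graph selection).** Suppose $G$ is identifiable, its parameter is generic, and the errors have finite fourth moments. With probability tending to one as $n\to\infty$, $G$ uniquely minimizes this score over all directed graphs.

## 5 How Two-Way Edges Are Resolved

Each two-way pair carries one extra unknown. There are two sources of extra equations: the equality of the variances, and the non-adjacent pairs. The next result separates them.

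Order the nodes as $1,\dots,p$. Choose a set $F$ of two-way pairs that forms a forest on $[p]$ with at least two components, counting isolated nodes. Define
$$C_j=\{i<j:\{i,j\}\text{ is two-way and not in }F\},\qquad Z_j=\{k<j:\{k,j\}\text{ is non-adjacent}\}.$$

> **Proposition 5.1 (A linear system that certifies identifiability).** Let $\Gamma$ be a real matrix with $\Gamma_{ki}=0$ unless $k\to i$ is a one-way edge. Consider vectors $\omega_j\in\mathbb R^p$ supported on $C_j$ and the equations
> $$(\Gamma\omega_j)_k+(\Gamma\omega_k)_j=0\qquad(j\in[p],\ k\in Z_j). \tag{2}$$
> If (2) has only the zero solution, then $G$ is identifiable.

Appendix B gives the proof. If $\omega_j$ is the first nonzero block of a solution, it lies in the kernel of $\Gamma_{Z_j,C_j}$. For generic $\Gamma$, this matrix has full column rank whenever its columns can be matched to its rows. We obtain a graphical condition.

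**Corollary 5.2 (Graphical conditions).** $G$ is identifiable if, for every $j$, the nodes of $C_j$ have distinct one-way parents in $Z_j$. In particular, $G$ is identifiable whenever its two-way pairs form a forest with at least two components.

The last statement includes all simple graphs. It also shows that (1) is sharp for every $p$: take a tournament and make $p-2$ of its pairs two-way along a forest.

## 6 How Many Graphs Are Identifiable?

Corollary 5.2 needs $|C_j|\le|Z_j|$ at every node. In a uniformly random graph with a fixed order, this fails at about half of the nodes. The full system (2) is more flexible, because surplus equations at one node can constrain unknowns left over from earlier nodes. We show that almost none of these equations need be wasted.

> **Theorem 6.1 (The proportion of identifiable graphs).** Let $G$ be uniform among the $2^{p(p-1)}$ directed graphs on $[p]$. As $p\to\infty$,
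> $$\Pr\Big[m\le\tbinom{p+1}{2}-p^{0.99}\ \text{ and $G$ is not identifiable}\Big]\to0. \tag{3}$$
> Consequently,
> $$\Pr[G\text{ is identifiable}]\to\Phi(2)=0.9772\ldots$$

The limit follows from (1), (3) and the central limit theorem. The edge count has mean $\binom p2$ and standard deviation asymptotic to $p/2$. Both thresholds exceed the mean by $(1+o(1))p$, which is two standard deviations.

**How the equations are used.** To prove (3), we add the nodes one at a time and follow the solution space of (2). While this space is large, all equations of a new node are independent of the earlier ones. We choose an order that keeps it large until near the end, so that few equations are wasted up to that point. The final nodes each have a small surplus of equations, and they reduce the space to zero. Appendix C carries this out.

## 7 Discussion and Conclusion

Under equal error variances, recovering the graph by sparsity is possible exactly when recovering its weights is. One rank condition decides both questions, and it holds for about $97.7\%$ of large directed graphs.

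The results concern generic parameters and give no uniform sample bound near the exceptional set. The test in Corollary 4.2 is efficient, but we do not give an efficient algorithm for minimizing the score in Corollary 4.3. We also leave open whether the margin $p^{0.99}$ in (3) can be closed for random graphs with a prescribed number of edges.

---

# Supplementary Materials

## A Proofs for Section 4

Let $\mathcal L$ be the complex vector space of matrices with constant diagonal whose off-diagonal entries are supported on $G$. It has dimension $m+1$. Write $t(A)$ for the diagonal value and $\varphi(A)=AA^\top$. Let $V$ be the Zariski closure of $\varphi(\mathcal L)$, an irreducible variety. We pair symmetric matrices by $\operatorname{tr}(NM)$.

We use three standard facts.

- The image of a complex polynomial map contains a dense Zariski-open subset of its closure. The dimension of this closure is the generic rank of the differential (Harris, 1992).
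- Symmetric matrices of corank at least two, when they exist, have codimension three (Harris, 1992).
- For a smooth map from a compact manifold without boundary to a connected manifold of the same dimension, the number of preimages has the same parity at all regular values (Milnor, 1965).

### A.1 Normals and certificates

Call $A\in\mathcal L$ *regular* if $d\varphi_A(B)=BA^\top+AB^\top$ is injective on $\mathcal L$. Taking $B$ to be an edge matrix $E_{ij}$ or $I$ shows that $R(N)$ is regular exactly when the edge forms and $\sum_jx_j\ell_j$ are linearly independent.

A symmetric $N$ is *normal at $A$* if it annihilates the image of $d\varphi_A$. Equivalently,
$$(NA)_{ij}=0\quad(i\in P_j),\qquad \operatorname{tr}(NA)=0. \tag{4}$$
If $N$ is admissible and $A\ne0$, these equations say that
$$A=tR(N)\ \text{ for some }t\ne0,\qquad f(N)=0. \tag{5}$$
A *certificate* is a complex admissible $N$ such that $f(N)=0$ and $R(N)$ is regular.

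We need two identities:
$$\nabla f=RR^\top,\qquad (NRR^\top)_{jj}=\sigma_j. \tag{6}$$
The first holds because any derivative of $r_j$ is supported on $P_j$, where $Nr_j$ vanishes. For the second, expand $\sum_k(NR)_{jk}R_{jk}$. When $k\neq j$, the first factor vanishes if $j\in P_k$ and the second vanishes otherwise.

**Lemma A.1.** Suppose a certificate exists. Then a generic $A\in\mathcal L$ has an admissible normal. Moreover, for every proper algebraic subset $\mathcal Z\subset\mathcal L$, there are $t\ne0$ and a nonempty smooth open piece $H$ of $\{f=0\}$ such that each $N\in H$

- is a certificate,
- satisfies $tR(N)\notin\mathcal Z$, and
- has no zero principal minor.

*Proof.* Let $N_0$ be a certificate. At $A_0=R(N_0)$, the $m+1$ linear equations (4) in $N$ are independent. Solve them for $m+1$ coordinates by Cramer's rule, keeping the other coordinates at their values in $N_0$. This gives a normal $N(A)$, rational in $A$, with $N(A_0)=N_0$. It is admissible for generic $A$.

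Choose such an $A$ that is also regular, invertible and outside $\mathcal Z$. By (5), $A=tR(N(A))$. By (6), $\{f=0\}$ is a smooth hypersurface near $N(A)$. On a small neighbourhood $H_1$ in this hypersurface, the first two properties hold and $R$ is invertible.

Suppose $\det N_S$ vanishes on an open part of $H_1$. This part has codimension one, so it contains a point where $N_S$ has corank exactly one. There the gradient of $\det N_S$ has rank one. It annihilates the tangent space of $H_1$, so it is proportional to the invertible matrix $RR^\top$. This is impossible for $p\ge2$. Removing the closed, nowhere dense zero sets of the principal minors gives $H$. ∎

**Lemma A.2.** Condition (c) holds if and only if a certificate exists.

*Proof.* Independence is a Zariski-open condition on $N$, so it does not matter whether $N$ is real or complex in (c). Let $\mathcal Q$ be the span of the edge forms. Note that $\ell_j^2-x_j\ell_j\in\mathcal Q$.

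Assume (c), and choose $N$ satisfying it with all $\sigma_j\ne0$. The linear map
$$c\longmapsto\sum_jc_jx_j\ell_j\pmod{\mathcal Q}$$
has rank at least two. Hence the hyperplane $\sum_jc_j\sigma_j=0$ is not contained in its kernel. Nor is it contained in a coordinate hyperplane. Choose $c$ in it, outside the kernel, with no zero entry.

Let $D=\operatorname{diag}(d_j)$ with $d_j^2=c_j$. Then
$$r_j(DND)=d_jD^{-1}r_j(N),\qquad \sigma_j(DND)=d_j^2\sigma_j(N). \tag{7}$$
Thus $f(DND)=0$. In the variables $y=D^{-1}x$, the new edge forms are $d_id_jy_i\ell_j(y)$, and the new form $\sum_jx_j\ell_j$ is $\sum_jc_jy_j\ell_j(y)$. These are independent, so $DND$ is a certificate.

Conversely, take $N\in H$ from Lemma A.1. The functional $x^\top Mx\mapsto\operatorname{tr}(NM)$ vanishes on the edge forms and on $\sum_jx_j\ell_j$, which are $m+1$ independent forms. It takes the value $\sigma_1\ne0$ on $\ell_1^2$. The edge forms and squares therefore span a space of dimension at least $m+2$, which gives (c). ∎

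### A.2 Proof of Theorem 4.1

Clearly (b) implies (a).

**(c) implies (b).** A certificate exists, so $\dim V=m+1$. Fix a graph $G'$ with $m'\le m$ edges, possibly $G$ itself, and use primes for its objects. If $V\not\subseteq V'$, a generic parameter on $G$ has $\varphi(A)\notin V'$. There are finitely many graphs, so it remains to treat $V\subseteq V'$. In that case irreducibility and dimension give $V=V'$ and $m'=m$.

The non-regular points of $\mathcal L'$ form a proper algebraic subset, whose image has dimension at most $m$. So there is a proper algebraic set $\mathcal Z\subset\mathcal L$ outside which the following hold: $A$ is regular, $\varphi(A)$ is a smooth point of $V$, it has a preimage in $\mathcal L'$, and every such preimage $A'$ is regular. Both differentials then have the tangent space of $V$ as their image. In particular,
$$A\text{ and }A'\text{ have the same normals.} \tag{8}$$

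*The graphs agree.* Take $t$ and $H$ from Lemma A.1. Let $N\in H$, $A=tR(N)$ and $K=AA^\top$. All principal minors of $N$ are nonzero, so $N$ is admissible for $G'$. By (8) and (5), $A'=t'R'(N)$ for some $t'\ne0$. Applying (6) to both graphs gives
$$t^2\sigma_j(N)=(NK)_{jj}=t'^2\sigma_j'(N)\qquad(j\in[p]).$$
Hence the rational functions $g_{jk}=\sigma_j\sigma_k'-\sigma_k\sigma_j'$ vanish on $H$.

Let $D_s=\operatorname{diag}(s,1,\dots,1)$. By (7), these functions also vanish at $D_sND_s$. Since
$$\partial_sf(D_sND_s)\big|_{s=1}=2\sigma_1(N)\ne0,$$
this motion is transverse to $H$ and sweeps out an open set of symmetric matrices. Therefore every $g_{jk}$ vanishes identically.

Evaluate at $N=I+\frac12(E_{ij}+E_{ji})$. Then $\sigma_j=3/4$ if $i\in P_j$, and $\sigma_j=1$ otherwise. Also $\sigma_k=\sigma_k'=1$ for $k\notin\{i,j\}$. If $p\ge3$, the identity $g_{jk}=0$ gives $\sigma_j=\sigma_j'$. So $i\to j$ belongs to both graphs or to neither.

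If $p=2$, the only distinct graphs with equally many edges are $1\to2$ and $2\to1$. For them $g_{12}=\pm7/16$, a contradiction. In all cases $G'=G$.

*The parameters agree.* By Lemma A.1, a generic $A$ has an admissible normal $N$. By (8) and (5), every $A'\in\mathcal L$ with $\varphi(A')=\varphi(A)$ is proportional to $R(N)$, and hence to $A$. Thus $A'=\pm A$. The diagonal of a parameter is positive, so $A'=A$.

**If (c) fails, generic parameters are not unique on $G$.** This proves the last statement of the theorem and shows that (a) implies (c). The argument follows Gortler et al. (2010). We now restrict to real matrices.

If no point is regular, the constant rank theorem gives a curve through a generic $A$ on which $\varphi$ is constant, and we are done. Otherwise let
$$\mathcal C=\{(A,N):A\text{ is regular},\ t(A)\ne0,\ N\text{ is normal at }A\}.$$
Define the symmetric bilinear form $q_N(B,B')=\operatorname{tr}(B^\top NB')$ on $\mathcal L$. The matrix $N$ is normal at $A$ exactly when $A\in\ker q_N$.

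*The kernel has dimension at least two.* Let $(A,N)\in\mathcal C$. There is no certificate, so $N$ is not admissible. Choose $j$ and a nonzero $v$ supported on $P_j$ such that $Nv$ vanishes on $P_j$. The matrix $B=ve_j^\top$ is $q_N$-orthogonal to $A$ and to all zero-diagonal members of $\mathcal L$. These span $\mathcal L$, so $B\in\ker q_N$. Since $t(B)=0$, it is not proportional to $A$.

*The kernel maps into a linear space of the same dimension.* Choose $(A_0,N_0)\in\mathcal C$ maximizing $\operatorname{rank}q_N$. For regular $A$, the orthogonal projection $N$ of $N_0$ onto the normals at $A$ is rational in $A$. So it attains the same maximal rank for generic $A$. Fix such a pair and put
$$\mathcal K=\ker q_N,\qquad \mathcal T=d\varphi_A(\mathcal K).$$
Then $\dim\mathcal T=\dim\mathcal K\ge2$. We claim that $\varphi(\mathcal K)\subseteq\mathcal T$.

Let $M$ be symmetric and orthogonal to $\mathcal T$. Then $q_M(A,\cdot)$ vanishes on $\ker q_N$, so some $\dot A\in\mathcal L$ satisfies
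$$q_M(A,\cdot)+q_N(\dot A,\cdot)=0 .$$
The defining map $(A,N)\mapsto q_N(A,\cdot)$ of $\mathcal C$ is a submersion, because $A$ is regular. Hence $\mathcal C$ contains a smooth curve $(A(s),N(s))$ through $(A,N)$ with velocity $(\dot A,M)$.

By maximality, $q_{N(s)}$ has constant rank near $s=0$. Each $B\in\mathcal K$ therefore extends to a smooth curve $B(s)\in\ker q_{N(s)}$. Differentiating $q_{N(s)}(B(s),B)=0$ at zero gives $\operatorname{tr}(MBB^\top)=0$. This proves the claim.

*There is a second preimage.* Consider the smooth map
$$\psi([B])=BB^\top/\|BB^\top\|_F$$
from the real projective space of $\mathcal K$ to the unit sphere of $\mathcal T$. Both have the same positive dimension. The map misses $-\psi([A])$, so every regular value has an even number of preimages.

The matrices that are non-regular or have zero diagonal form a proper algebraic set. Their image has dimension at most $m<\dim V$. Thus, for generic $A$, every $B\in\mathcal L$ with $BB^\top=AA^\top$ is regular and has $t(B)\ne0$. At each such $B\in\mathcal K$, the map $d\varphi_B:\mathcal K\to\mathcal T$ is bijective and sends $B$ to the radial direction. So $\psi([A])$ is a regular value, and it has a preimage $[B]\ne[A]$. Scale $B$ so that $BB^\top=AA^\top$ and $t(B)>0$. This is a second parameter with the same covariance. ∎

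### A.3 Proof of Corollary 4.2

Quadratic forms have dimension $\binom{p+1}2$, so (c) implies (1).

For the test, draw the upper-triangular entries of $N$ independently and uniformly from $\{1,\dots,6p^3\}$. Accept if $N$ is admissible, the edge forms have rank $m$, and adding all squares raises the rank by at least two. Exact rational elimination takes polynomial time, and acceptance proves (c).

Suppose (c) holds. The entries of $(\det N_{P_j})r_j$ are polynomials of degree less than $p$. With these vectors in place of the $r_j$, some minor of order $m+2\le p^2$ witnessing (c) is a nonzero polynomial of degree at most $2p^3$. Its product with $\prod_j\det N_{P_j}$ has degree at most $3p^3$. A nonzero polynomial of degree $d$ vanishes with probability at most $d/s$ when its variables are independent and uniform on $s$ values (Schwartz, 1980). So the test accepts with probability at least $1/2$. ∎

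### A.4 Proof of Corollary 4.3

Let $K_0$ be the true inverse covariance. The central limit theorem and a second-order expansion give $n\mathcal D(K_0)=O_P(1)$. Since $\mathcal D\ge0$, every graph with more than $m$ edges scores worse than $G$ with probability tending to one.

If $G'\ne G$ has at most $m$ edges, Appendix A.2 shows that $V\not\subseteq V'$. So a generic $K_0$ lies outside the closed set $V'$. When $\widehat\Sigma\to K_0^{-1}$, any sequence with $\mathcal D(K)\to0$ satisfies $K\to K_0$. The infimum for $G'$ is therefore bounded away from zero with probability tending to one, and its score grows linearly in $n$. ∎

## B Proof of Proposition 5.1

We verify (c). We repeatedly use the fact that a family of vectors is independent if it is close enough to an independent family.

Choose nodes $v_1,v_2$ in different components of $F$. Take $N=I-\varepsilon M$, where $M$ is symmetric with zero diagonal. Then
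$$\ell_j=x_j+\varepsilon\mu_j+O(\varepsilon^2),\qquad \mu_j=\sum_{k\in P_j}M_{kj}x_k .$$
For each two-way pair $i<j$, replace the edge form $x_j\ell_i$ by $(x_j\ell_i-x_i\ell_j)/\varepsilon$. As $\varepsilon\to0$, this tends to
$$Q_{ij}=x_j\mu_i-x_i\mu_j .$$
The other edge forms tend to the distinct monomials $x_ix_j$ of the adjacent pairs. The squares $\ell_{v_1}^2,\ell_{v_2}^2$ tend to $x_{v_1}^2,x_{v_2}^2$. It suffices to make the $Q_{ij}$ independent after deleting all these monomials.

Set $M_{ki}=M_{ik}=\tau^i\Gamma_{ki}$ for each one-way edge $k\to i$. Give $M$ the value $\xi$ on the pairs in $F$ and zero elsewhere. Write $\lambda_i=\sum_k\Gamma_{ki}x_k$. Divide the coefficients of all square monomials by $\xi$ and let $\xi\to0$. Then $Q_{ij}$ tends to
$$\mathbf 1\{\{i,j\}\in F\}\,(x_j^2-x_i^2)+\tau^ix_j\lambda_i-\tau^jx_i\lambda_j .$$
The last two terms contain no squares, because $\Gamma$ vanishes on two-way pairs.

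The differences $x_j^2-x_i^2$ along $F$ are independent modulo $x_{v_1}^2$ and $x_{v_2}^2$. So a linear dependence can involve only pairs outside $F$. For those pairs, divide by $\tau^i$ and let $\tau\to0$, leaving $x_j\lambda_i$ with $i\in C_j$. In the combination $\sum_j\sum_{i\in C_j}(\omega_j)_i\,x_j\lambda_i$, a non-adjacent monomial $x_jx_k$ has coefficient $(\Gamma\omega_j)_k+(\Gamma\omega_k)_j$. By hypothesis these all vanish only when $\omega=0$. ∎

## C Proof of Theorem 6.1

It remains to prove (3). Throughout, $p$ is large, and "with high probability" means with probability tending to one. We use Hoeffding's inequality, including its version for sampling without replacement (Hoeffding, 1963). Set
$$L=\log p,\qquad n_0=\lceil p^{0.1}\rceil,\qquad r=\lceil p^{0.85}\rceil,\qquad u=p-r .$$

### C.1 Tilting the distribution

We first plant a slightly denser set of nodes, using the standard second-moment method. Put $a=p^{-0.8}$ and define $b$ by
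$$b\,u(u-1)=a\big(p(p-1)-u(u-1)\big).$$
Thus $b\sim2p^{-0.95}$. Choose a uniform set $U$ of $u$ nodes. Include edges independently, with probability $\frac12+b$ inside $U$ and $\frac12-a$ elsewhere. The expected number of edges is still $\binom p2$.

**Lemma C.1.** The total variation distance between this distribution and the uniform distribution tends to zero.

*Proof.* The probability of edge $e$ is $\frac12+s_e(U)$, where
$$s_e(U)=(a+b)\Big(\mathbf 1\{e\subseteq U\}-\frac{u(u-1)}{p(p-1)}\Big).$$
Let $U'$ be an independent copy and put $\zeta=|U\cap U'|$. The second moment of the likelihood ratio is
$$\mathbb E\prod_e\big(1+4s_e(U)s_e(U')\big)\le\mathbb E\exp\Big(4(a+b)^2\big(\zeta(\zeta-1)-\mathbb E[\zeta(\zeta-1)]\big)\Big).$$
By Jensen's inequality, the inner difference is at most $2p|\zeta-\mathbb E\zeta|$. So the exponent is at most $32p^{-0.6}|\zeta-\mathbb E\zeta|$. The variable $(\zeta-\mathbb E\zeta)/\sqrt p$ has uniformly sub-Gaussian tails, so the second moment tends to one. ∎

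The event in (3) does not depend on node labels. We may therefore work in the tilted model with $U=[u]$.

### C.2 Ordering the nodes

For $v>u$, let $g_v$ be the number of edges between $v$ and $[p-2r]$, minus $p-2r$. Call $v$ a *closing node* if
$$-3p^{0.45}\le g_v\le-2p^{0.45}.$$
Keep the first $u$ nodes in place. List the remaining non-closing nodes by decreasing $g_v$, then the closing nodes, and break ties by label. Relabel in this order, and let $k_*$ be the last non-closing node.

Relative to a node $w$, every other node has one of four *types*, according to which of the two possible edges are present. The predecessors of $w\le u$ form one *class*. The predecessors of $w>u$ form two classes, $[p-2r]$ and the rest. The *profile* records the number of nodes of each type in each class, for every $w$.

The order depends only on such counts. Given the profile, the types of the predecessors are therefore independent across nodes $w$ and across classes, and are uniformly arranged within each class.

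For each $w>n_0$, put in $F$ the pair joining $w$ to a uniformly chosen two-way neighbour in its first class, if there is one. This is a forest with at least $n_0$ components. Give the one-way edges independent standard normal weights $\Gamma$. Define
$$D_w=|C_w|-|Z_w|,\qquad \Delta_k=\sum_{w\le k}D_w .$$
Thus $D_w$ is the number of edges between $w$ and its predecessors, minus $w-1$, minus one more if $w$ contributes a pair to $F$.

**Lemma C.2.** With high probability the profile has the following properties.

- **(P1)** For $w>n_0$, each type fills at least a fifth of each class, and $|D_w|\le L\sqrt w$.
- **(P2)** For $n_0<k\le u$, we have $\Delta_k\ge p^{-0.95}k^2-Lk$.
- **(P3)** There are at least $p^{0.7}$ closing nodes, and each has $-4p^{0.45}\le D_w\le-p^{0.45}$.
- **(P4)** For $u\le k\le k_*$, we have $\Delta_k\ge p^{1.03}$.

*Proof.* Edges to the second classes are independent of the ordering. Properties (P1) and (P2) follow from Hoeffding's inequality and a union bound. For (P1), every class has at least $n_0$ nodes and the tilt shifts $D_w$ by $o(\sqrt w)$. For (P2), the expected number of edges inside $[k]$ is $\binom k2+bk(k-1)$.

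The same inequalities show that, with high probability, $\Delta_p\ge-Lp$ and, for all $w,k>u$,
$$|D_w-g_w|\le p^{0.43},\qquad \Big|\sum_{u<v\le k}(D_v-g_v)\Big|\le p. \tag{9}$$
Indeed, these quantities involve at most $4r$ and $4r^2$ edges, and their means are $O(ar)$ and $O(ar^2)=O(p^{0.9})$.

Before reordering, the $g_v$ are independent shifted binomials with mean $O(p^{0.2})$ and variance $\Theta(p)$. By the local limit theorem, each node is closing with probability $\Theta(p^{-0.05})$. So there are $\Theta(p^{0.8})$ closing nodes with high probability, and (9) gives (P3).

Now $\Delta_u\ge p^{1.04}$ by (P2), and $\Delta_{k_*}\ge\Delta_p+p^{1.15}\ge p^{1.04}$ by (P3). Between these endpoints the $g_w$ decrease. By (9), $\Delta_k$ is within $p$ of a concave sequence, which gives (P4). ∎

### C.3 Typical steps

Let $O_w$ be the set of predecessors $i$ for which $w\to i$ is one-way. Put $T_w=[w-1]\setminus(Z_w\cup O_w)$, so that $C_w\subseteq T_w$. Call step $w>n_0$ *typical* if the following hold.

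- **(T1)** Every $I\subseteq T_w$ with $|I|\le|Z_w|$ and $|I\setminus C_w|\le2w^{0.6}$ indexes independent columns of $\Gamma_{Z_w,T_w}$.
- **(T2)** For $n_0<j<w$, we have $|O_w\cap C_j|>L\sqrt j$.

These conditions depend only on the first $w$ nodes.

**Lemma C.3.** With high probability every step $w>n_0$ is typical.

*Proof.* Union bounds give two further properties with high probability. Reordering affects neither.

1. For any two disjoint sets of at least $L^2$ nodes, there is a one-way edge from the first to the second.
2. Take any two distinct nodes, any prescribed type relative to each, and any $n_0\le n\le u$. At least $n/20$ other nodes of $[n]$ have both prescribed types.

For the first, there are $e^{O(L^3)}$ pairs of sets of size $\lceil L^2\rceil$, and each fails with probability $e^{-\Omega(L^4)}$. For the second, each count is a sum of independent indicators with mean $(1+o(1))n/16$.

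Property 2 with $n=\min(j-1,u)$ gives $|O_w\cap C_j|\ge j/40-1$, which implies (T2).

Almost surely, a set of columns is independent whenever it can be matched to rows through nonzero entries. By Hall's theorem, a failure of (T1) therefore gives an $I$ as in (T1) with fewer than $|I|$ one-way parents in $Z_w$. Let $Z'$ be the rest of $Z_w$. Then $|I|+|Z'|>|Z_w|$, and both sets are nonempty. By property 1, one of them has fewer than $L^2$ nodes.

It cannot be $I$, because property 2 gives each node of $I$ at least $w/40$ one-way parents in $Z_w$. So $|Z'|<L^2$, and (P1) yields
$$|C_w\setminus I|\le L\sqrt w+L^2+2w^{0.6}.$$
By property 2, each node of $Z'$ has at least $w/40-1$ one-way children in $C_w$. One of them lies in $I$, a contradiction. ∎

### C.4 Adding one node

From now on, fix a profile satisfying (P1)–(P4). All estimates are uniform over such profiles.

Let $S_w$ be the solution space of (2) on the first $w$ nodes. Put $d_w=\dim S_w$ and $c_w=d_w-\Delta_w$. Then $c_w$ is the number of redundant equations.

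The equations of node $w$ define a linear map
$$S_{w-1}\times\mathbb R^{C_w}\to\mathbb R^{Z_w},\qquad(\omega,\omega_w)\mapsto\big((\Gamma\omega_j)_w+(\Gamma\omega_w)_j\big)_{j\in Z_w}. \tag{10}$$
If its rank is $\rho_w$, then
$$d_w=d_{w-1}+|C_w|-\rho_w,\qquad c_w=c_{w-1}+|Z_w|-\rho_w. \tag{11}$$
At a typical step, $\rho_w\ge\min(|C_w|,|Z_w|)$.

Call $j$ a *pivot* of $S_{w-1}$ if some solution, its *witness*, has first nonzero block $\omega_j$. This block lies in $\ker\Gamma_{Z_j,C_j}$. Filtering by the first nonzero block gives
$$d_{w-1}\le\sum_{\text{pivots }j}\dim\ker\Gamma_{Z_j,C_j}. \tag{12}$$
Each summand is at most $n_0$ if $j\le n_0$. It is at most $L\sqrt j$ if step $j$ is typical.

Condition on the *past*, meaning all edges, weights and choices among the first $w-1$ nodes, where $w>n_0$. Select $h\le w^{0.6}$ pivots and a witness for each. A selected pivot $j$ is *hit* if $j\in Z_w$ and the block $\omega_j$ of its witness is nonzero somewhere on $O_w$. Let $J$ be the number of hit pivots.

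**Lemma C.4.** Let $\kappa=e^{-16}$. There is an integer random variable $Y\in[0,J]$ such that
$$\mathbb E[e^{-Y}\mid\text{past},Z_w,O_w]\le e^{-\kappa J},$$
and, if step $w$ is typical, $\rho_w\ge\min(|Z_w|,\,|C_w|+Y)$.

*Proof.* Reveal $Z_w$, $O_w$ and the weights from $w$ to $O_w$. Apply (10), with $\omega_w=0$, to the witness of a hit pivot $j$. The image vanishes before coordinate $j$ and is almost surely nonzero at $j$. So these images span a space $E_0$ of dimension $J$.

Now reveal the members of $C_w$ one at a time, class by class, in random order within each class. Let $E_t$ be the span of $E_0$ and the first $t$ revealed columns of $\Gamma_{Z_w,T_w}$. Put $y_t=\dim E_t-t$. This quantity drops by one when the next column lies in $E_t$, and otherwise stays fixed.

Freeze $y_t$ at the first time when more than $y_t$ unrevealed members of $T_w$ have their columns in $E_t$. Let $Y$ be the final value. Then $0\le Y\le J$.

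In a class of size $n$, the next member is uniform among at least $n/5$ candidates. So $y_t$ drops with conditional probability at most $\eta_ty_t$, where $\eta_t=5/n\le1/4$. The class contributes at most $2n/5$ members, so $\sum_t\eta_t\le4$ over both classes. For $0<\alpha\le1$, the inequality $e^\alpha-1\le2\alpha$ gives
$$\mathbb E[e^{-\alpha y_{t+1}}\mid\text{history}]\le e^{-\alpha y_t}(1+2\alpha\eta_ty_t)\le e^{-\alpha(1-2\eta_t)y_t}.$$
Iterate backwards from $\alpha=1$. Since $\prod_t(1-2\eta_t)\ge e^{-16}$, this proves the expectation bound.

If the process is never frozen, then $\rho_w\ge|C_w|+Y$. If it is frozen at time $t$, then $E_t$ contains $t+y_t+1=\dim E_t+1$ columns. At most $h+1$ of them are outside $C_w$. At a typical step, (T1) forces $\dim E_t=|Z_w|$, and so $\rho_w=|Z_w|$. ∎

We use two consequences.

*Many pivots prevent redundancy.* Suppose all selected pivots exceed $n_0$ and all steps through $w$ are typical. By (T1), the block $\omega_j$ of a witness has more than $|Z_j|$ nonzero entries. So it vanishes on fewer than $L\sqrt j$ nodes of $C_j$. By (T2), the pivot is hit whenever $j\in Z_w$.

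By Hoeffding's inequality, fewer than $h/10$ selected pivots lie in $Z_w$ with probability at most $e^{-h/50}$. Lemma C.4 and Markov's inequality then show that, if $\kappa h/20\ge|D_w|$,
$$\Pr\big[\text{all steps through }w\text{ are typical and }c_w>c_{w-1}\mid\text{past}\big]\le2e^{-\kappa h/20}. \tag{13}$$

*Any pivots give progress on average.* For an arbitrary selected pivot $j$, fix a node $i<j$ in the support of its witness block. With probability at least $1/25$, we have $j\in Z_w$ and $i\in O_w$. Jensen's inequality and Lemma C.4 give
$$\mathbb E[Y\mid\text{past}]\ge\kappa h/25. \tag{14}$$

### C.5 Reducing the solution space to zero

The profile determines $m$. Assume $m\le\binom{p+1}2-p^{0.99}$, so that
$$\Delta_p=m-\tbinom{p+1}2+n_0\le-\tfrac12p^{0.99}. \tag{15}$$
By Lemmas C.1–C.3 and Proposition 5.1, it suffices to show that the event "all steps are typical and $d_p>0$" has probability $o(1)$.

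When the earlier steps are typical, (12) supplies enough pivots beyond $n_0$ to apply (13) in two cases:

- $w>n_0$ is non-closing and $d_{w-1}\ge n_0^2+L^3w$, with $h=\lfloor L^2\sqrt w\rfloor$;
- $w$ is closing and $d_{w-1}\ge p^{0.97}$, with $h=\lfloor p^{0.46}\rfloor$.

In both cases $h\ge p^{0.05}$. By a union bound, we may discard the event that all steps are typical and $c_w$ increases in one of these cases.

**Before the closing nodes.** Initially $c_{n_0}\le n_0^2$. Suppose $c_w$ increases at a non-closing node $w>n_0$. Then $|C_w|\le\rho_w<|Z_w|$, so (11) gives $d_w\le d_{w-1}<n_0^2+L^3w$. Hence
$$c_w<n_0^2+L^3w-\Delta_w .$$
By (P4), this is impossible for $w>u$. For $w\le u$, property (P2) bounds the right side by
$$n_0^2+2L^3w-p^{-0.95}w^2\le n_0^2+L^6p^{0.95}\le p^{0.96}.$$
Thus $c_{k_*}\le p^{0.96}$.

**The first closing nodes.** Put $k_1=p-\lfloor p^{0.53}\rfloor$, which exceeds $k_*$ by (P3). Closing nodes have $D_w<0$, so $d_w$ cannot increase at a typical closing step.

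If $d_{k_1}\ge p^{0.97}$, then every closing step through $k_1$ falls under the second case above. Hence $c_{k_1}=c_{k_*}$. By (15) and (P3),
$$d_{k_1}=\Delta_{k_1}+c_{k_1}\le-\tfrac12p^{0.99}+4p^{0.98}+p^{0.96}<0,$$
a contradiction. So $d_{k_1}<p^{0.97}$.

**The last closing nodes.** For $w\ge k_1$, let $\widetilde d_w=d_w$ if $d_{k_1}<p^{0.97}$ and all steps through $w$ are typical. Otherwise let $\widetilde d_w=0$.

Suppose $\widetilde d_{w-1}>0$. By (12), there are at least $d_{w-1}/(L\sqrt p)$ pivots. Select
$$h=\big\lceil\tfrac12p^{-0.52}d_{w-1}\big\rceil$$
of them. Then $Y\le h\le\min(d_{w-1},|D_w|)$. Lemma C.4 and (11) give $\widetilde d_w\le\widetilde d_{w-1}-Y$. By (14),
$$\mathbb E\,\widetilde d_w\le\Big(1-\frac{\kappa}{50}p^{-0.52}\Big)\mathbb E\,\widetilde d_{w-1}.$$
Over the last $\lfloor p^{0.53}\rfloor$ steps, this yields
$$\mathbb E\,\widetilde d_p\le p^{0.97}\exp(-\kappa p^{0.01}/100)\to0 .$$
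Since $\widetilde d_p$ is a nonnegative integer, it is zero with high probability. This proves (3) and Theorem 6.1. ∎
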